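# SHARP INTEGRABILITY THRESHOLDS FOR THE VARIATIONAL CHARACTERIZATION OF RÉNYI DIVERGENCE RATES BETWEEN MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Anantharam expressed the Rényi divergence rate between two stationary finite state Markov chains as an extremum of relative entropy rates. We determine which concave moment conditions on the transition density carry this formula over to standard Borel state spaces. The order $\alpha$ may lie in $(0,1)$, or be any other order near which the divergences grow at most linearly.

Let $p$ be the density of two states at a fixed lag relative to the product of their marginals, evaluated along the chain. If $\mathbb E[p/\log(e+p)]<\infty$ for one of the two chains, then the rate exists and the formula holds. No weaker concave moment condition guarantees this. If the rate is assumed to exist, then $\mathbb E\Phi(p)<\infty$, with $\Phi$ concave and nondecreasing, guarantees the formula exactly when $\int_1^\infty\Phi(t)t^{-2}dt=\infty$. The counterexamples are countable state Doeblin chains with bounded one-step likelihood ratios. When $\mathbb E\min(p,t)\le(s+o(1))\log t$ and the rates near $\alpha$ obey a fixed, sufficiently large bound, the largest possible error in the formula is $e^{-\Theta(1/s)}$ as $s\to0$.

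## 1 Introduction

A Rényi divergence is an extremum of a linear combination of two relative entropies. Versions of this fact are due to Shayevitz [14] and to van Erven and Harremoës [8]. Anantharam [1] proved it for all orders, and also for the divergence rates of stationary finite state Markov chains. He anticipated an extension to general state spaces under appropriate hypotheses on the kernel, and left those hypotheses open [1, Secs. 6 and 9]. We find the exact limits of such an extension among concave moment conditions on the transition density.

For finite chains the rate was identified with a Perron eigenvalue by Rached, Alajaji and Campbell [13]. Fuh, Fuh, Liu and Wang [9] give an eigenvalue description for a class of hidden Markov models, under ergodicity and drift assumptions. The variational formula is closely related to the Donsker–Varadhan formula for exponential integrals [7]. That formula is known under drift conditions [11], and for Wu's uniformly integrable kernels [15], which include kernels with a square integrable density. See [5] for a systematic account. It is also known that large deviation principles for recurrent chains can fail, or can have an unexpected rate function [2, 3, 6]. They can fail even under Doeblin's condition [4].

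We show that the threshold lies beyond square integrability, at $L^2/\log L$. Our condition involves only one of the two chains. It requires no irreducibility, drift or continuity, and it allows kernels that have no spectral gap and are not uniformly integrable. Assuming that the rate exists moves the threshold to a second, different place. We also find the size of the error just past the threshold. We are not aware of earlier versions of these thresholds, even for exponential integrals of bounded functions.

The positive results have a simple explanation. Over $n$ steps, transitions whose density exceeds $e^{Cn}$ can be discarded. Under our condition the remaining kernel has squared Hilbert–Schmidt norm $o(n)$, so it behaves like a matrix of dimension $o(n)$. Such a matrix cannot outgrow its spectral radius at an exponential rate for $n$ steps.

Section 2 fixes notation, Section 3 states the two theorems, and Section 4 relates them. Section 5 reduces the positive results to a proposition on exponential integrals, which is proved in Section 6. The examples are in Section 7, and Section 8 lists some open points. A lemma on determinants is proved in the appendix.

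## 2 Setup

Let $S$ be a standard Borel space, and let $\mathcal M$ be the set of probability measures on $S\times S$ with equal marginals. Each $\theta\in\mathcal M$ defines a stationary Markov chain $X_0,X_1,\dots$ with kernel $\theta(\cdot|x)$. We write $\theta_n$ for the law of $n$ consecutive states. By the chain rule, the relative entropy rate
$$D(\mu\|\theta):=\lim_n \tfrac1n D(\mu_n\|\theta_n)$$
exists for all $\mu,\theta\in\mathcal M$. It equals $\int D(\mu(\cdot|x)\|\theta(\cdot|x))\,\mu_1(dx)$ if $D(\mu_1\|\theta_1)<\infty$, and is infinite otherwise.

Fix $\nu,\theta\in\mathcal M$ and $\alpha\in\mathbb R\setminus\{0,1\}$. Let $L_n$ be the density with respect to $\theta_n$ of the absolutely continuous part of $\nu_n$. Put
$$\Lambda_{\alpha,n}:=\log\int_{\{L_n>0\}}L_n^\alpha\,d\theta_n,$$
except that $\Lambda_{\alpha,n}:=\infty$ if $\alpha>1$ and $\nu_n\not\ll\theta_n$, or if $\alpha<0$ and $\theta_n\not\ll\nu_n$. In the normalization of [1], this is $\alpha(\alpha-1)R_\alpha(\nu_n\|\theta_n)$. Let $\Lambda_\alpha^+$ and $\Lambda_\alpha^-$ be the upper and lower limits of $\Lambda_{\alpha,n}/n$. The Rényi divergence rate exists when they agree.

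Define
$$V_\alpha:=\sup\big\{(\alpha-1)D(\mu\|\theta)-\alpha D(\mu\|\nu)\ :\ \mu\in\mathcal M,\ \text{both rates finite}\big\},$$
with $\sup\emptyset=-\infty$. All these quantities are unchanged when $(\alpha,\nu,\theta)$ is replaced by $(1-\alpha,\theta,\nu)$.

By [1, Thm. 1], $\Lambda_{\alpha,n}\ge(\alpha-1)D(\mu_n\|\theta_n)-\alpha D(\mu_n\|\nu_n)$ whenever both entropies are finite. Hence
$$V_\alpha\le\Lambda_\alpha^-\le\Lambda_\alpha^+.\tag{1}$$

Call $\alpha$ *interior* if $\Lambda_\beta^+<\infty$ for all $\beta$ in a neighborhood of $\alpha$. Every $\alpha\in(0,1)$ is interior, since $\Lambda_{\beta,n}\le0$ for $0<\beta<1$. For finite $S$ and interior $\alpha$, Theorem 2 of [1] says that both inequalities in (1) are equalities.

For $r\ge1$, let $p_r$ be the density of the law of $(X_0,X_r)$ under $\theta$ with respect to $\theta_1\otimes\theta_1$. We set $p_r=\infty$ on a null set carrying the singular part. Define
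$$J_r(t):=\mathbb E_\theta\min\big(p_r(X_0,X_r),t\big),\qquad \sigma_r(\theta):=\limsup_{t\to\infty}\frac{J_r(t)}{\log t}.$$

Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\Phi(0)=0$. We write $\theta\in\mathcal C_r(\Phi)$ if $p_r(X_0,X_r)<\infty$ almost surely and $\mathbb E_\theta\Phi(p_r(X_0,X_r))<\infty$.

Finally, call the pair $(\nu,\theta)$ *tame* if the following hold:

- $S$ is countable and both chains are irreducible.
- In both chains, the one-step probability of moving to some fixed state is bounded away from zero.
- $\theta/3\le\nu\le3\theta$.

For a tame pair $9^{-n}\le L_n\le9^n$. Thus $|\Lambda_\beta^+|\le|\beta|\log9$, and every order is interior.

## 3 Statement of the main results

**Theorem 1.** *Fix $\Phi$, $r\ge1$ and $\alpha\in\mathbb R\setminus\{0,1\}$. Consider all pairs $(\nu,\theta)$ for which $\alpha$ is interior and at least one of $\nu,\theta$ belongs to $\mathcal C_r(\Phi)$.*

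*(a) We have $V_\alpha=\Lambda_\alpha^-=\Lambda_\alpha^+$ for every such pair if and only if*
$$\liminf_{t\to\infty}\frac{\Phi(t)\log t}{t}>0.\tag{2}$$
*If (2) fails, there is a tame pair, with both chains in $\mathcal C_r(\Phi)$, such that $\Lambda_\alpha^-<\Lambda_\alpha^+$.*

*(b) We have $V_\alpha=\Lambda_\alpha^-$ for every such pair if and only if*
$$\int_1^\infty\frac{\Phi(t)}{t^2}\,dt=\infty.\tag{3}$$
*If (3) fails, there is a tame pair, with both chains in $\mathcal C_r(\Phi)$, such that $V_\alpha<\Lambda_\alpha^-=\Lambda_\alpha^+$.* □

The second theorem refines the positive assertions and measures the error at the threshold.

**Theorem 2.** *Fix $r\ge1$ and $\alpha\in\mathbb R\setminus\{0,1\}$.*

*(a) Let $\alpha$ be interior. If $\liminf_{t\to\infty}J_r(t)/\log t=0$ for one of the two chains, then $V_\alpha=\Lambda_\alpha^-$. If $\sigma_r=0$ for one of them, then $V_\alpha=\Lambda_\alpha^-=\Lambda_\alpha^+$.*

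*(b) Let $B\ge0$ and $0<\varepsilon<\min(|\alpha|,|1-\alpha|)$. There is $c=c(\alpha,\varepsilon,B,r)>0$ with the following property. If $|\Lambda_\beta^+|\le B$ for $|\beta-\alpha|\le\varepsilon$, and $\min(\sigma_r(\nu),\sigma_r(\theta))\le s$ with $0<s\le c$, then*
$$\Lambda_\alpha^+-V_\alpha\le e^{-c/s}.$$

*(c) There is $C=C(\alpha)$ such that, for every $0<s\le1$, some tame pair has $\sigma_r(\nu),\sigma_r(\theta)\le s$ and*
$$\Lambda_\alpha^-=\Lambda_\alpha^+\ge V_\alpha+e^{-C/s}.\qquad\square$$

## 4 Discussion

We first derive the positive assertions of Theorem 1 from Theorem 2(a). Write $p=p_r(X_0,X_r)$ and $J=J_r$ for the chain that belongs to $\mathcal C_r(\Phi)$.

Under (2), there are $c>0$ and $u_0\ge e$ such that $\Phi(u)\ge cu/\log u$ for $u\ge u_0$. The function $u/\log u$ increases on this range, so
$$\frac{\min(p,t)}{\log t}\le u_0+\frac{\Phi(p)}c\qquad(t\ge u_0).$$
Dominated convergence gives $\sigma_r=0$.

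Now assume (3), and suppose for a contradiction that $\liminf J(t)/\log t>0$. The function $J_*(t):=\int_1^\infty\min(u,t)u^{-2}du$ equals $t$ for $t\le1$ and $1+\log t$ for $t\ge1$. Since $J$ is concave and nondecreasing with $J(1)>0$, there is $c>0$ such that $J\ge cJ_*$ everywhere. Also $\Phi(u)/u\to0$, since otherwise (2) would hold. By concavity, therefore, $\Phi(u)=\int\min(u,t)\,m(dt)$ for some positive measure $m$. Then
$$\mathbb E\Phi(p)=\int J\,dm\ge c\int J_*\,dm=c\int_1^\infty\Phi(u)u^{-2}du=\infty,$$
which is the required contradiction.

**Remark 1.** Take $\Phi(t)=t^{q-1}$ with $1<q\le2$. Membership in $\mathcal C_r(\Phi)$ then says that the law of $(X_0,X_r)$ has finite Rényi divergence of order $q$ from the product of its marginals. Order $2$ suffices for the formula, and no smaller order does. A function $\Phi$ that grows like $t/(\log t\,\log\log t)$ lies between the two thresholds. For such $\Phi$, the rate at an interior order need not exist, but it obeys the formula whenever it does.

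**Remark 2.** If $S$ is countable and $\pi=\theta_1$, then $p_r(x,y)\le1/\pi(y)$. Hence
$$J_r(t)\le\sum_y\min(1,t\pi(y)),\qquad \mathbb E\Phi(p_r)\le\sum_{y:\pi(y)>0}\pi(y)\Phi(1/\pi(y)).\tag{4}$$
So $\sigma_r(\theta)=0$ whenever the stationary probabilities decay faster than geometrically, whatever the transitions are. For instance, let $\pi(k)\propto e^{-k^2}$. Let the chain hold at $k$ with probability $1-1/k$, and otherwise jump to $l$ with probability proportional to $\pi(l)/l$. This kernel has no spectral gap and is not uniformly integrable on $L^2(\pi)$, yet Theorem 2(a) applies.

**Remark 3.** The restriction to interior orders cannot simply be dropped. Take two chains that never move, with marginals proportional to $e^{-k^2}$ under $\nu$ and to $e^{-k^3}$ under $\theta$. Both have $\sigma_r=0$. For $\alpha>1$, however, $\Lambda_{\alpha,n}=\infty$ for all $n$, while $V_\alpha=0$.

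**Remark 4.** Allowing a lag makes the theorems applicable to chains of order $k$. One passes to the chain of $k$-tuples and takes $r\ge k$.

## 5 A variational bound for exponential integrals

Fix $\theta\in\mathcal M$, $r\ge1$ and $q>1$. Expectations in this section and the next are under $\theta$. For measurable $g_0:S\to\mathbb R$ and $g:S\times S\to[-\infty,\infty)$, put
$$W_n:=g_0(X_0)+\sum_{i=1}^ng(X_{i-1},X_i).$$
Let $\Gamma^+$ and $\Gamma^-$ be the upper and lower limits of $n^{-1}\log\mathbb Ee^{W_n}$. Call $\mu\in\mathcal M$ *admissible* if it has a bounded density with respect to $\theta$, and if $g$ and $g_0$ are essentially bounded under $\mu$ and $\mu_1$ respectively. Set
$$U:=\sup_{\mu\text{ admissible}}\Big(\int g\,d\mu-D(\mu\|\theta)\Big).$$

**Proposition 1.** *Suppose that $A:=\sum_{n\ge0}\mathbb Ee^{qW_n}<\infty$. Let $0<\rho_0\le\rho\le1$, with $\rho\ge e^U$.*

*(i) If $\liminf_{t\to\infty} J_r(t)/\log t=0$, then $\Gamma^-\le\log\rho$.*

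*(ii) There is $c=c(q,r,\rho_0)>0$ such that, if $0<s\le c$ and $\sigma_r(\theta)\le s$, then $\Gamma^+\le\log\rho+e^{-c/s}$.*

For bounded $g$ and $g_0=0$, the hypothesis holds after a constant is subtracted from $g$. Together with Jensen's inequality, the proposition therefore gives the Donsker–Varadhan formula for bounded $g$ whenever $\sigma_r(\theta)=0$.

**Proof of Theorem 2(a) and (b), assuming Proposition 1.** By symmetry, we may assume that the hypothesis on $J_r$ concerns $\theta$. In part (a), choose $0<\varepsilon<\min(|\alpha|,|1-\alpha|)$ so that $\Lambda_\beta^+<\infty$ for $|\beta-\alpha|\le\varepsilon$. Put $q:=1+\varepsilon/|\alpha|$. In part (a), also choose $B\ge\max(0,\Lambda_{q\alpha}^+)$.

For $\beta\in\{\alpha,q\alpha\}$ we have $\Lambda_{\beta,n}<\infty$ for every $n$. This is clear if $0<\beta<1$. Otherwise it holds because $\Lambda_{\beta,n}$ is nondecreasing in $n$, by data processing.

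Since $\int L_2(x,y)\theta(dy|x)\le L_1(x)$, we may take $L_2(x,y)=0$ whenever $L_1(x)=0$. Let $\ell:=L_1$ where $L_1>0$, and $\ell:=1$ elsewhere. Outside a $\theta$-null set of pairs, $\nu(dy|x)$ has density $L_2(x,y)/\ell(x)$ with respect to $\theta(dy|x)$. The paths with a step in that set are $\theta_{n+1}$-null, so
$$L_{n+1}=\ell(X_0)\prod_{i=1}^n\frac{L_2(X_{i-1},X_i)}{\ell(X_{i-1})}\qquad(n\ge1).$$

Take $g_0:=\alpha\log\ell$. Take
$$g(x,y):=\alpha\log\frac{L_2(x,y)}{\ell(x)}-(B+1)$$
where $L_2>0$, and $g:=-\infty$ elsewhere. Then $\mathbb Ee^{qW_n}=\exp(\Lambda_{q\alpha,n+1}-nq(B+1))$ for $n\ge1$, and $\mathbb Ee^{qW_0}\le1+e^{\Lambda_{q\alpha,1}}$. Hence $A<\infty$ and
$$\Gamma^\pm=\Lambda_\alpha^\pm-(B+1)\le0.$$

For admissible $\mu$ we have $D(\mu_n\|\nu_n)=D(\mu_n\|\theta_n)-\int\log L_n\,d\mu_n$. Both rates are therefore finite, and
$$(\alpha-1)D(\mu\|\theta)-\alpha D(\mu\|\nu)=\int g\,d\mu-D(\mu\|\theta)+B+1.$$
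With (1), this gives
$$U\le V_\alpha-(B+1)\le\Gamma^-\le\Gamma^+\le0.\tag{5}$$

Letting $\rho\downarrow e^U$ in (i) proves the first assertion of (a). For the second, use (ii) with $\rho_0=\rho$, let $s\downarrow0$, and then let $\rho\downarrow e^U$.

In (b) we have $\Gamma^+\ge-2B-1$. Apply (ii) with $\rho_0=e^{-2B-3}$ and $\rho=\max(e^U,\rho_0)$. Its conclusion rules out $\rho=\rho_0$. Hence $\Gamma^+\le U+e^{-c/s}$, and (5) finishes the proof. □

## 6 Proof of Proposition 1

Write $\pi=\theta_1$, $p=p_r$, $J=J_r$ and $\kappa=1-1/q$. Operators act on $L^2(\pi)$.

We use the following lemma, which is proved in Appendix A. It is a determinant estimate of the classical kind that underlies Carleman's resolvent inequality.

**Lemma 1.** *Let $K$ be a bounded operator on a complex Hilbert space, with spectral radius at most $\varrho$, where $\varrho>0$. Put $R=4/\varrho$, and let $H\ge2R\|K\|+4$. Suppose that $K=F+K_0$, where $\operatorname{rank}F\le N$, $N\ge1$ and $\|K_0\|\le1/(2R)$. For unit vectors $v,w$, there are functions $P,Q$, holomorphic in a neighborhood of $\{|z|\le R\}$, such that*
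$$\sum_{m\ge0}z^m\langle v,K^mw\rangle=\frac{P(z)}{Q(z)}\qquad(|z|<1/\varrho).$$
*They satisfy $|P|,|Q|\le H^{3N}$ on $|z|\le R$. For $0<\delta\le1/2$, also*
$$|Q(z)|\ge\delta^{3N\log_2H}\qquad(|z|\le(1-\delta)/\varrho).$$

**Step 1: reduction to a bounded operator.** Define
$$h(x):=\sum_{n\ge0}\mathbb E\big[e^{q(W_n-W_0)}\,\big|\,X_0=x\big],\qquad h^*(y):=\sum_{n\ge0}\mathbb E\big[e^{qW_n}\,\big|\,X_n=y\big].$$
We have $\int e^{qg_0}h\,d\pi=\int h^*d\pi=A$. So $1\le h<\infty$ and $e^{qg_0}\le h^*<\infty$ almost everywhere. The Markov property gives
$$\mathbb E\big[e^{qg(X_0,X_1)}h(X_1)\,\big|\,X_0\big]\le h(X_0),\qquad \mathbb E\big[h^*(X_0)e^{qg(X_0,X_1)}\,\big|\,X_1\big]\le h^*(X_1).\tag{6}$$

Put $\varphi:=(h^*/h)^{1/(2q)}$ and $\gamma(x,y):=e^{g(x,y)}\varphi(x)/\varphi(y)$. Then
$$\gamma(x,y)^q=\Big(e^{qg(x,y)}\frac{h(y)}{h(x)}\Big)^{1/2}\Big(e^{qg(x,y)}\frac{h^*(x)}{h^*(y)}\Big)^{1/2}.$$
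As in Schur's test, (6) and the Cauchy–Schwarz inequality give
$$\mathbb E\big[f_1(X_0)\gamma(X_0,X_1)^qf_2(X_1)\big]\le\|f_1\|\,\|f_2\|\qquad(f_1,f_2\ge0).$$
So the operator $T_qf:=\mathbb E[\gamma^qf(X_1)\,|\,X_0=\cdot\,]$ has norm at most $1$. Since $\gamma\le1+\gamma^q$, the operator $Tf:=\mathbb E[\gamma f(X_1)\,|\,X_0=\cdot\,]$ has norm at most $2$.

Let $v:=e^{g_0}/\varphi$. Both $v$ and $\varphi$ lie in $L^2(\pi)$, because $v^{2q}\le e^{qg_0}h$ and $\varphi^{2q}\le h^*$. Telescoping gives $\mathbb Ee^{W_n}=\langle v,T^n\varphi\rangle$. With $w:=\sum_{i=0}^{r-1}T^i\varphi$, we thus have
$$Y_m:=\sum_{i=0}^{r-1}\mathbb Ee^{W_{rm+i}}=\langle v,T^{rm}w\rangle.$$

**Step 2: truncation.** For $t,j\ge1$, let $\Omega_{t,j}$ be the event that $p(X_0,X_r)\le t$ and that $|g|$, $|g_0|$ and $|\log\varphi|$ are at most $j$ all along $X_0,\dots,X_r$. Put
$$G:=\prod_{i=1}^r\gamma(X_{i-1},X_i),\qquad K_{t,j}f:=\mathbb E\big[G\,1_{\Omega_{t,j}}f(X_r)\,\big|\,X_0=\cdot\,\big].$$
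This operator has a bounded kernel with respect to $\pi$, so it is compact. Its norm is at most $2^r$.

The quantity $Y_m(t,j):=\langle v,K_{t,j}^mw\rangle$ is the contribution to $Y_m$ from paths whose first $m$ blocks of $r$ steps each satisfy $\Omega_{t,j}$. It increases in $t$ and in $j$. Write $Y_m(t,\infty)$ for its limit in $j$. The probability that $p>t$ in some block is at most $mJ(t)/t$. Hölder's inequality therefore gives
$$\max\big\{Y_m(2t,j)-Y_m(t,j),\ Y_m-Y_m(t,\infty)\big\}\le rA^{1/q}\big(mJ(t)/t\big)^\kappa.\tag{7}$$

**Step 3: the spectral radius of $K_{t,j}$ is at most $e^{rU}$.** We adapt the eigenvector construction of [1, Sec. 8]. Write $K=K_{t,j}$, and suppose its spectral radius $\lambda$ is positive.

The Krein–Rutman theorem [12] states that a compact positivity preserving operator with spectral radius $\lambda>0$ has a nonzero nonnegative eigenfunction for $\lambda$. Let $\xi$ be such an eigenfunction of $K$. The compression of $K$ to $\{\xi>0\}$ still has spectral radius $\lambda$. Applying the theorem to its adjoint gives a nonzero $\xi^*\ge0$, supported on $\{\xi>0\}$, with $K^*\xi^*=\lambda\xi^*$ on that set. Both functions are bounded, since the kernel is. Normalize them so that $\int\xi\xi^*d\pi=1$.

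Let $\zeta$ be the law on $S^{r+1}$ with density
$$\lambda^{-1}\xi^*(X_0)\,G\,1_{\Omega_{t,j}}\,\xi(X_r)$$
with respect to $\theta_{r+1}$. Under $\zeta$, both $X_0$ and $X_r$ have law $\xi\xi^*\pi$, and $\log\xi$ is integrable for this law. Let $\mu$ be the average over $1\le i\le r$ of the $\zeta$-laws of $(X_{i-1},X_i)$. Then $\mu\in\mathcal M$, and $\mu$ is admissible.

The conditional relative entropy of $\zeta$ with respect to $\theta_{r+1}$, given $X_0$, equals
$$\int\log\frac{G\,\xi(X_r)}{\lambda\,\xi(X_0)}\,d\zeta=r\int g\,d\mu-\log\lambda.$$
By the chain rule, it also equals
$$\sum_{i=1}^r\int D\big(\zeta(X_i\in\cdot\,|X_0,\dots,X_{i-1})\,\big\|\,\theta(\cdot|X_{i-1})\big)\,d\zeta.$$
The kernel $\mu(\cdot|x)$ is an average of these conditional laws, over $i$ and over histories ending at $x$. By convexity, the sum is at least $rD(\mu\|\theta)$. Hence $\log\lambda\le rU$.

**Step 4: approximation by low rank.** Put $\varrho:=\rho^r$ and $R:=4/\varrho$, and choose $M$ so that $M^{1-q}=1/(4R)$. Split $K_{t,j}$ according to whether $G>M$ or $G\le M$.

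The first part is dominated by $M^{1-q}T_q^r$, so its norm is at most $1/(4R)$. The second part has kernel at most $Mp\,1_{\{p\le t\}}$. Its squared Hilbert–Schmidt norm is therefore at most
$$M^2\iint_{\{p\le t\}}p^2\,d\pi\,d\pi\le M^2J(t).$$
At most $N(t):=\lceil16R^2M^2J(t)\rceil$ of its singular values exceed $1/(4R)$.

It follows that Lemma 1 applies to $K_{t,j}$, with $N=N(t)$ and $H=2^{r+1}R+4$. Neither number depends on $j$. Write
$$f_{t,j}(z):=\sum_mz^mY_m(t,j)=\|v\|\,\|w\|\,\frac{P_{t,j}(z)}{Q_{t,j}(z)},\qquad z_\delta:=\frac{1-\delta}\varrho.$$
Below, $C_1,C_2,C_3$ depend only on $q,r,\rho_0$. The meaning of "large $t$" never depends on $j$.

**Step 5: proof of (i).** Fix $\delta\in(0,1/2]$, and fix $a>0$ with $a\log(1/\varrho)\le\kappa/2$. Let $t\to\infty$ along a sequence on which $J(t)=o(\log t)$, and put $m=\lfloor a\log t\rfloor$. Then $N(t)=o(m)$. The coefficients of $f_{t,j}$ are nonnegative, so Lemma 1 gives
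$$Y_m(t,\infty)\le z_\delta^{-m}\sup_jf_{t,j}(z_\delta)\le z_\delta^{-m}e^{o(m)}.$$
For large $t$, the right side of (7) is at most $t^{-\kappa/2}\le\varrho^m$. Since $\mathbb Ee^{W_{rm}}\le Y_m$, we obtain $r\Gamma^-\le-\log z_\delta$. Letting $\delta\downarrow0$ proves (i).

**Step 6: proof of (ii).** We compare successive truncations, in the manner of Gonchar's arguments on rapidly converging rational approximants [10]. For large $t$ we have $N(t),N(2t)\le C_1s\log t$. The function
$$\Psi:=Q_{t,j}\,Q_{2t,j}\,(f_{2t,j}-f_{t,j})$$
extends holomorphically to $|z|\le R$. By Lemma 1 and (7), for large $t$,
$$|\Psi|\le t^{C_2s}\ \text{ on }|z|\le R,\qquad|\Psi|\le t^{C_2s-\kappa/2}\ \text{ on }|z|\le\tfrac12.$$
Put $\omega:=\log4/\log(8\rho_0^{-r})$, so that $\omega\le\log4/\log(2R)$. Hadamard's three circles theorem gives $|\Psi|\le t^{C_2s-\omega\kappa/2}$ on $|z|\le R/4=1/\varrho$. The lower bound on the denominators in Lemma 1 then yields, for $0<\delta\le1/2$,
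$$0\le f_{2t,j}(z_\delta)-f_{t,j}(z_\delta)\le t^{\,C_3s\log(1/\delta)-\omega\kappa/2}.$$

Choose $c:=\omega\kappa/(8C_3)$ and $\delta:=e^{-2c/s}$. Since $s\le c$, we have $\delta\le1/2$. The last exponent is now $-\omega\kappa/4$, so these increments are summable over $t=2^l$. For any one value of $t$, Lemma 1 bounds $f_{t,j}(z_\delta)$ uniformly in $j$. Hence $\sup_{t,j}f_{t,j}(z_\delta)<\infty$.

By (7) and monotone convergence, $\sum_mz_\delta^mY_m<\infty$. Therefore
$$\Gamma^+\le\log\rho-\log(1-\delta)\le\log\rho+2\delta\le\log\rho+e^{-c/s}.\qquad\square$$

## 7 The examples

It remains to prove Theorem 2(c) and the negative assertions of Theorem 1. Both constructions use long excursions from a single state, as do the large deviation counterexamples of [3, 4]. Here the excursions are calibrated to the thresholds.

We begin with a reduction common to both. Let $\Pi$ be an irreducible transition matrix on a countable set $\mathcal X$, with a state $o$ such that $\inf_x\Pi(x,o)>0$. Let $\pi$ be its stationary law, and let $\mathcal A\subset\mathcal X$. Put
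$$\psi:=\log\frac{(4/3)^\alpha+(2/3)^\alpha}2,\qquad\lambda:=|\psi|,\qquad\psi_-:=\min(\psi,0).$$
Since $u\mapsto u^\alpha$ is strictly convex or strictly concave, $\lambda>0$. Mark the states in $\mathcal A$ if $\psi>0$, and the states outside $\mathcal A$ if $\psi<0$.

Take $S=\mathcal X\times\{0,1\}$. Under both $\nu$ and $\theta$, the first coordinate is the stationary $\Pi$-chain, now denoted $(X_i)$. Given this chain, the bits are independent. Under $\theta$ all bits are fair. Under $\nu$ a bit equals $1$ with probability $2/3$ at a marked state, and is fair elsewhere.

This pair is tame, and summing over the bits gives
$$\Lambda_{\alpha,n}=n\psi_-+\log Z_n,\qquad Z_n:=\mathbb E\exp\Big(\lambda\sum_{i=0}^{n-1}1_{\mathcal A}(X_i)\Big).\tag{8}$$
For both chains $p_r=\Pi^r(x,y)/\pi(y)$, so (4) holds with the present $\pi$. When using (4), note that $u\Phi(1/u)$ is nondecreasing in $u$.

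**A pair whose rate exists and violates the formula.** Let $\mathcal X=\{o\}\cup\{u_k,d_k:k\ge1\}$ and $\mathcal A=\{d_k:k\ge1\}$. Put $a=e^{-\lambda/2}$ and $a'=(1-a)/2$. Fix $0<b\le1/4$. The parameter $\eta\in(0,1/2]$ is chosen below. Set
$$\Pi(o,u_1)=\eta,\qquad\Pi(u_k,u_{k+1})=b,\qquad\Pi(u_k,d_k)=\tfrac12,$$
$$\Pi(d_k,d_k)=a,\qquad\Pi(d_{k+1},d_k)=a'.$$
All remaining probability leads to $o$. The balance equations are solved by
$$\pi(u_k)=\pi(o)\eta b^{k-1},\qquad\pi(d_k)=\frac{\pi(u_k)}{2(1-a-a'b)}.\tag{9}$$

Let $K(x,y):=e^{\lambda1_{\mathcal A}(x)}\Pi(x,y)$, so that $Z_n=\pi K^n1$. Define
$$\tau:=e^\lambda(a+a'b),\qquad\tau_1:=e^\lambda(a+a'be^{-\lambda/8}).$$
Then $e^{\lambda/2}<\tau_1<\tau$. We show that, for small $\eta$,
$$\Lambda_\alpha^-=\Lambda_\alpha^+=\psi_-+\log\tau,\qquad V_\alpha\le\psi_-+\log\tau_1.\tag{10}$$

First we construct a function $h\ge1$ with $Kh\le\tau_1h$. Let $\vartheta=e^{\lambda/4}/b$, and put $h(o)=1$, $h(d_k)=M_1\vartheta^k$ and $h(u_k)=M_2\vartheta^k$. At $d_k$, $u_k$ and $o$ respectively, the ratio $Kh/h$ is at most
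$$e^\lambda\Big(a+a'be^{-\lambda/4}+\frac1{M_1}\Big),\qquad e^{\lambda/4}+\frac{M_1+1}{M_2},\qquad1+\eta M_2\vartheta.$$
All three are at most $\tau_1$ if we choose $M_1$ large, then $M_2$ large, and then $\eta$ small.

Next we compute the rate. By (9), the restriction of $\pi$ to $\mathcal A$ is a left eigenvector of the restriction of $\Pi$ to $\mathcal A$, with eigenvalue $a+a'b$. The paths that stay in $\mathcal A$ thus give $Z_n\ge\pi(\mathcal A)\tau^n$.

For the upper bound, fix $\tau'>\tau$. Let $\pi'$ equal $\pi$ on the states $u_k$ and $M_3\pi$ on $\mathcal A$, where $M_3\ge\max(1,1/(\tau'-\tau))$. By (9),
$$\sum_{x\ne o}\pi'(x)K(x,y)\le\tau'\pi'(y)\qquad(y\ne o).$$
So the paths of $m$ states that avoid $o$ contribute $O((\tau')^m)$ to $Z_m$. Also $(K^n1)(o)\le(K^nh)(o)\le\tau_1^n$. Splitting each path at its first visit to $o$ gives
$$Z_n=O\Big(\sum_{m=0}^n(\tau')^m\tau_1^{n-m}\Big)=O\big((\tau')^n\big).$$
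With (8), this proves the first half of (10).

For the second half, let $\mu\in\mathcal M$ have both rates finite. For $z\in S$ with first coordinate $x$, put $\tilde h(z)=h(x)e^{-\lambda1_{\mathcal A}(x)}$. Let $m(z,z')=\nu(z'|z)^\alpha\theta(z'|z)^{1-\alpha}$ on allowed transitions, and $m=0$ elsewhere. Summing over the bit of $z'$ gives
$$\sum_{z'}m(z,z')\tilde h(z')=e^{\psi_-}(\Pi h)(x)\le e^{\psi_-}\tau_1\tilde h(z).$$
The level $k$ has an exponential moment under $\theta_1$, and $D(\mu_1\|\theta_1)<\infty$. Hence $\log\tilde h$ is $\mu_1$-integrable. Using the equality of the marginals of $\mu$, and then Jensen's inequality,
$$(\alpha-1)D(\mu\|\theta)-\alpha D(\mu\|\nu)=\sum_{z,z'}\mu(z,z')\log\frac{m(z,z')\tilde h(z')}{\mu(z'|z)\tilde h(z)}\le\psi_-+\log\tau_1.$$
This completes the proof of (10). In particular,
$$\Lambda_\alpha^--V_\alpha\ge\frac{\tau-\tau_1}\tau\ge a'(1-e^{-\lambda/8})\,b.\tag{11}$$

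By (9), $\pi(u_k),\pi(d_k)\le1/t_k$, where $t_k$ is a constant multiple of $b^{-k}$. We also have
$$\int_{t_k}^{t_{k+1}}\frac{\Phi(t)}{t^2}\,dt\ge(1-b)\frac{\Phi(t_k)}{t_k}.$$
If (3) fails, (4) therefore places both chains in $\mathcal C_r(\Phi)$. This completes the proof of Theorem 1(b).

The first bound in (4) gives $J_r(t)\le2\log t/\log(1/b)+O(1)$. Taking $b=e^{-2/s}$ in (11) proves Theorem 2(c). □

**A pair with no rate.** Suppose that (2) fails. Choose increasing numbers $t_j\ge2^{j+1}$ inductively so that, with $N_j:=\lceil(4/\lambda)\log t_j\rceil$,
$$\frac{\Phi(t_j)\log t_j}{t_j}\le2^{-j},\qquad\frac{4N_{j+1}}{t_{j+1}}\le2^{-j}e^{-\lambda jN_j}\qquad(j\ge1).\tag{12}$$
Let $\mathcal X$ consist of $o$ and the states $(j,i)$ with $j\ge1$ and $1\le i\le4N_j$. We call the states with first index $j$ the $j$th loop. Set
$$\Pi(o,(j,1))=1/t_j,\qquad\Pi((j,i),(j,i+1))=e^{-\lambda/16}\quad(i<4N_j),$$
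and send all remaining probability to $o$. Let $\mathcal A=\{(j,i):i>3N_j\}$.

We have $\pi(j,i)=\pi(o)t_j^{-1}e^{-\lambda(i-1)/16}\le1/t_j$. By (12), $\sum_j4N_j\Phi(t_j)/t_j<\infty$. So (4) places both chains in $\mathcal C_r(\Phi)$.

The path through the last quarter of the $j$th loop gives
$$Z_{N_j}\ge\pi(o)\,t_j^{-1}e^{-\lambda N_j/4}e^{\lambda N_j}\ge\pi(o)e^{\lambda N_j/2}.$$

A path started at $o$ spends at most a quarter of any initial time interval in $\mathcal A$. So a path of $n$ states that starts at $o$, or in one of the first $j$ loops, visits $\mathcal A$ at most $N_j+n/4$ times. By (12), the other loops have total stationary mass at most $e^{-\lambda jN_j}$. For $n=jN_j$ this gives
$$Z_n\le e^{\lambda(N_j+n/4)}+1.$$
By (8), $\Lambda_\alpha^-\le\psi_-+\lambda/4$ and $\Lambda_\alpha^+\ge\psi_-+\lambda/2$. This completes the proof of Theorem 1(a). □

## 8 Concluding remarks

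At interior orders, the finite state characterization of [1] holds for general stationary Markov chains as soon as one transition density lies in $L^2/\log L$. Among concave moment conditions this is the exact limit, and (3) is the exact limit when the rate is assumed to exist. These are statements about classes of chains. An individual pair may satisfy the formula for other reasons.

We have not determined the best constant in the exponent of the error $e^{-\Theta(1/s)}$. Nor have we treated a boundary order at which the rate is still finite, or processes in continuous time.

## Appendix A: Proof of Lemma 1

Inner products are linear in the second argument. For $|z|\le R$ we have $\|(I-zK_0)^{-1}\|\le2$, and
$$I-zK=(I-zK_0)(I-X(z)),\qquad X(z):=z(I-zK_0)^{-1}F.$$
The operator $X(z)$ has rank at most $N$ and norm at most $2R\|K\|+1\le H-3$. Let $X'(z)$ be the rank one operator $u\mapsto\langle v,u\rangle(I-zK_0)^{-1}w$, which has norm at most $2$. Define
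$$Q:=\det(I-X),\qquad P:=\det(I-X+X')-Q.$$
These functions are holomorphic near $\{|z|\le R\}$, and $Q(0)=1$.

For $|z|<1/\varrho$ the operator $I-zK$ is invertible, so $Q(z)\ne0$. The formula for the determinant of a rank one perturbation then gives $P/Q=\langle v,(I-zK)^{-1}w\rangle$.

Every finite rank operator $Y$ satisfies $|\det(I+Y)|\le(1+\|Y\|)^{\operatorname{rank}Y}$. Hence $|Q|\le H^N$ and $|P|\le H^{N+1}+H^N\le H^{3N}$ on $|z|\le R$.

Let $z_1,\dots,z_k$ be the zeros of $Q$ in $|z|\le R/2$, counted with multiplicity. Jensen's formula gives $k\le N\log_2H$. Write
$$Q(z)=Q_0(z)\prod_{i=1}^k(1-z/z_i).$$
On $|z|=R$ each factor $1-z/z_i$ has modulus at least $1$. By the maximum principle, $|Q_0|\le H^N$ throughout the disc.

The function $N\log H-\log|Q_0|$ is thus nonnegative and harmonic in $|z|<R/2$, and equals $N\log H$ at the origin. By Harnack's inequality it is at most $3N\log H$ on $|z|\le R/4=1/\varrho$. On that disc, therefore,
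$$|Q_0|\ge H^{-2N}\ge\delta^{2N\log_2H}.$$

Finally, $|z_i|\ge1/\varrho$ for every $i$, so $|1-z/z_i|\ge\delta$ when $|z|\le(1-\delta)/\varrho$. Multiplying these bounds gives $|Q(z)|\ge\delta^{3N\log_2H}$. □
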